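\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Fr}{\mathsf{Fr}}
\newcommand{\Ctx}{\mathrm{Ctx}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fi}{\mathrm{Fi}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{The limits of lifting for rough concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conceptual approximation spaces arise by lifting first-order conditions, together with their modal axioms, from Kripke frames to formal contexts. We prove limits on this method for the language with $\Box$, $\Diamond$ and their adjoints, without negative modalities. Exactly four classes of reflexive, symmetric and transitive conceptual approximation spaces are both elementary and modally definable. Consequently, a bound $n\geq 2$ on the size of indiscernibility classes cannot be lifted by any choice of axioms, and the axioms of conceptual prerough algebras have no first-order correspondent. The classification rests on a general theorem: every elementary and modally definable class of enriched formal contexts is axiomatizable, using adjoints, in two proposition variables. One variable does not suffice. We also show that, for finite sets of axioms in this language, having a first-order correspondent is $\Sigma^0_1$-complete.
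\end{abstract}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Conradie, Frittella, Manoorkar, Nazari, Palmigiano, Tzimoulis and Wijnberg \cite{RC} connect Rough Set Theory with Formal Concept Analysis by a {\em lifting} construction. It sends each Kripke frame $\mathbb{X}$ to an enriched formal context $\mathbb{F}_{\mathbb{X}}$ with the same complex algebra. They compute the first-order correspondents of twelve modal axioms on enriched formal contexts \cite[Proposition 4.3]{RC}, and use them to define conceptual approximation spaces. The reflexive, symmetric and transitive ones, which we call {\em S5 spaces}, are the counterparts of Pawlak's approximation spaces. Section 8 of \cite{RC} asks how far this transfer extends, and how it is related to modal definability on enriched formal contexts.

To prove that a condition cannot be transferred, we use a generous notion of transfer. Call a class of Kripke frames {\em liftable} if it has the form
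\[\{\mathbb{X}\mid \mathbb{F}_{\mathbb{X}}\in\mathsf{C}\}\]
for some class $\mathsf{C}$ of enriched formal contexts which is both elementary and modally definable. Neither the axioms nor the first-order sentences need resemble the classical ones, and there may be infinitely many of each. Axioms are written with the lattice connectives, $\Box$, $\Diamond$, and their adjoints. For this language we obtain the following results.

\begin{enumerate}
\item {\em Exactly four classes of S5 spaces are elementary and modally definable} (Theorem \ref{thm:four}). One is the class of all S5 spaces. In two of them every concept is its own approximation. The remaining one is defined by the condition IA3 of \cite[Definition 6.5]{RC}.

\item {\em An elementary and modally definable class which contains the lifting of one approximation space with two distinct indiscernible points contains all S5 spaces} (Corollary \ref{cor:rigid}). Thus no further law of Pawlak's spaces can be added to the axioms of \cite{RC} without losing first-order definability. In particular, for $n\geq 2$, the approximation spaces with blocks of size at most $n$ are not liftable, although a classical Sahlqvist axiom defines them.

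\item {\em Every elementary and modally definable class of enriched formal contexts is axiomatizable in two proposition variables} (Theorem \ref{thm:main}). It is defined by first-order conditions of one fixed shape, each comparing an object with a feature. The number two is optimal.

\item {\em For finite sets of axioms, having a first-order correspondent is $\Sigma^0_1$-complete} (Theorem \ref{thm:re}). So there is a procedure which finds a correspondent whenever one exists, but existence is undecidable.
\end{enumerate}

The first result does not carry over to the mirror images of S5 spaces introduced in \cite{RC}. We construct infinitely many elementary and modally definable classes of symmetric, sub-delta and dense conceptual co-approximation spaces.

\paragraph{Related work.}
The lifting results of \cite{RC} have been extended to all Sahlqvist modal reduction principles \cite{MRP}, and to graph-based frames \cite{graphs}. Every inductive inequality in the lattice-based sense has a first-order correspondent \cite{CP}, and the shape of these correspondents is described in \cite{PP}. All these results start from a syntactic class of axioms, whereas ours concern arbitrary axioms. The Goldblatt--Thomason theorems of \cite{GT,Goldblatt19} characterize modal definability by closure conditions. We obtain a normal form for the elementary definable classes, and a complete list of them for S5 spaces.

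The closest negative results known to us are the following. Goldblatt \cite{Goldblatt84} used elementary substructures to prove that orthomodularity is not elementary. Harding \cite{Harding} proved that only two varieties of lattices are closed under MacNeille completions, and Harding and Bezhanishvili \cite{HB} proved that only three varieties of Heyting algebras are. Our central step is a modal form of Whitman's condition for free lattices \cite{Whitman}. The idea of proving such a condition by enlarging an algebra so as to destroy an offending inequality is due to Day \cite{Day}. In classical logic, our first result should be compared with Scroggs's infinite chain of extensions of S5 \cite{Scroggs}, and our fourth with Chagrova's undecidability theorem \cite{Chagrova}.

\paragraph{Structure of the paper.}
Section \ref{sec:prelim} fixes notation and recalls the completions we use. In Section \ref{sec:pair}, we introduce pair rules. In Section \ref{sec:main}, we show that they account for every elementary and modally definable class. Section \ref{sec:S5} contains the classification and its consequences for lifting, and Section \ref{sec:examples} gives two examples which delimit it. In Section \ref{sec:applications}, we apply the general theorem to lattice-valued frames and to the decision problem. Section \ref{sec:conclusions} discusses what remains open.

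\section{Preliminaries}
\label{sec:prelim}

\subsection{Tense algebras}
The formulas of $\mathcal{L}^\ast$ are built from countably many variables with the connectives $\bot,\top,\wedge,\vee$, the {\em diamonds} $\Diamond,\blacklozenge$, and the {\em boxes} $\Box,\blacksquare$. The basic language $\mathcal{L}$ of \cite{RC} omits the two black connectives. An {\em axiom} is an inequality $\phi\leq\psi$ between $\mathcal{L}^\ast$-formulas. A {\em unary term} is a formula containing at most one fixed variable. We reserve $s,t,u,v$ for unary terms, and write $\id$ for the variable itself.

A {\em tense algebra} is a bounded lattice with four unary operations such that
\[\Diamond a\leq b\iff a\leq\blacksquare b,\qquad \blacklozenge a\leq b\iff a\leq\Box b.\]
Tense algebras form a variety. All their operations are monotone, diamonds preserve all existing joins, and boxes preserve all existing meets. We call a tense algebra {\em complete} if its lattice is complete. For a set $\Sigma$ of axioms, $\Alg(\Sigma)$ is the variety of tense algebras validating $\Sigma$, and $\phi\leq_\Sigma\psi$ means that $\phi\leq\psi$ is valid in $\Alg(\Sigma)$.

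\subsection{Enriched formal contexts and lifting}
We follow \cite[Sections 2 and 3]{RC}. For $T\subseteq U\times W$, $U'\subseteq U$ and $W'\subseteq W$, let $T^{(1)}[U']$ consist of the points of $W$ related to every point of $U'$, and $T^{(0)}[W']$ of the points of $U$ related to every point of $W'$. In a formal context $(A,X,I)$, where $I\subseteq A\times X$, put $B^\uparrow=I^{(1)}[B]$ and $Y^\downarrow=I^{(0)}[Y]$. Sets of these two forms are {\em stable}. A {\em concept} is a pair $c=(\val{c},\descr{c})$ with $\val{c}^\uparrow=\descr{c}$ and $\descr{c}^\downarrow=\val{c}$. Ordered by inclusion of first components, the concepts form a complete lattice. The {\em object concepts} $\mathbf{a}=(a^{\uparrow\downarrow},a^\uparrow)$, for $a\in A$, are join-dense in it. The {\em feature concepts} $\mathbf{x}=(x^\downarrow,x^{\downarrow\uparrow})$, for $x\in X$, are meet-dense.

An {\em enriched formal context} is a structure $\mathbb{F}=(A,X,I,R_\Box,R_\Diamond)$, where $R_\Box\subseteq A\times X$ and $R_\Diamond\subseteq X\times A$, such that all sets $R_\Box^{(0)}[x]$, $R_\Box^{(1)}[a]$, $R_\Diamond^{(0)}[a]$, $R_\Diamond^{(1)}[x]$ are stable. Its concept lattice becomes a complete tense algebra $\mathbb{F}^+$ on setting
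\begin{equation}\label{eq:ops}
\begin{aligned}
\val{\Box c}&=R_\Box^{(0)}[\descr{c}],&\qquad \descr{\blacklozenge c}&=R_\Box^{(1)}[\val{c}],\\
\val{\blacksquare c}&=R_\Diamond^{(1)}[\descr{c}],& \descr{\Diamond c}&=R_\Diamond^{(0)}[\val{c}]
\end{aligned}
\end{equation}
(cf.~the proof of \cite[Lemma 2.8]{RC}). A class of enriched formal contexts is {\em modally definable} if it has the form $\Fr(\Sigma)=\{\mathbb{F}\mid\mathbb{F}^+\in\Alg(\Sigma)\}$. It is {\em elementary} if it is defined by a set of first-order sentences in $I,R_\Box,R_\Diamond$ and equality.

The {\em lifting} $\mathbb{F}_{\mathbb{X}}$ of a Kripke frame $\mathbb{X}=(S,R)$ has two copies of $S$ as its domains. Its incidence relation is $\neq$, and both $R_\Box$ and $R_\Diamond$ are copies of the complement of $R$. The algebra $\mathbb{F}_{\mathbb{X}}^+$ is the powerset of $S$ with the usual modal operators \cite[Proposition 3.7]{RC}. An {\em approximation space} is a Kripke frame whose relation is an equivalence relation; its classes are called {\em blocks}.

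\subsection{Completions}
For a tense algebra $\mathbb{A}$, let $\Ctx(\mathbb{A})$ have two copies of $\mathbb{A}$ as its domains, with
\[aIx\iff a\leq x,\qquad aR_\Box x\iff a\leq\Box x,\qquad xR_\Diamond a\iff\Diamond a\leq x.\]
The next two lemmas are standard.

\begin{lemma}\label{lem:ctx}
$\Ctx(\mathbb{A})$ is an enriched formal context. The map $a\mapsto({\downarrow}a,{\uparrow}a)$ embeds $\mathbb{A}$ in $\Ctx(\mathbb{A})^+$ as a join-dense and meet-dense subalgebra, and is onto if $\mathbb{A}$ is complete. If $\mathbb{A}_0$ is an elementary subalgebra of $\mathbb{A}$, then $\Ctx(\mathbb{A}_0)$ is an elementary substructure of $\Ctx(\mathbb{A})$.
\end{lemma}
\begin{proof}
The sets required to be stable are ${\downarrow}\Box x$, ${\uparrow}\blacklozenge a$, ${\uparrow}\Diamond a$ and ${\downarrow}\blacksquare x$, and principal sets are stable. The concept lattice is the MacNeille completion of $\mathbb{A}$. By \eqref{eq:ops}, the embedding preserves the modal operations; for instance $R_\Box^{(0)}[{\uparrow}a]={\downarrow}\Box a$. The last claim holds because the three relations are defined by fixed formulas of the algebra.
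\end{proof}

Let $\Id(\mathbb{A})$ be the set of nonempty ideals of $\mathbb{A}$ under inclusion. Interpret each connective $f$ by
\[f(J_1,\dots,J_n)={\downarrow}\{f(a_1,\dots,a_n)\mid a_k\in J_k\}.\]
The algebra $\Fi(\mathbb{A})$ of nonempty filters, under reverse inclusion, is defined dually.

\begin{lemma}\label{lem:ideal}
If $\mathbb{A}\in\Alg(\Sigma)$, then $\Id(\mathbb{A})$ and $\Fi(\mathbb{A})$ are complete members of $\Alg(\Sigma)$. The principal ideals (resp.~filters) form a subalgebra isomorphic to $\mathbb{A}$.
\end{lemma}
\begin{proof}
Since ideals are directed and operations are monotone, the displayed identity extends by induction from connectives to all formulas. Hence every identity of $\mathbb{A}$ holds in $\Id(\mathbb{A})$. Any intersection of ideals is an ideal, and the displayed identity gives $f({\downarrow}a_1,\dots,{\downarrow}a_n)={\downarrow}f(a_1,\dots,a_n)$. The case of filters is dual.
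\end{proof}
We treat the embeddings in these two lemmas as inclusions.

\section{Pair rules and their first-order conditions}
\label{sec:pair}

In this section, we describe a way of certifying that an axiom has a first-order correspondent. The next section shows that it covers all cases.

\begin{definition}
For unary terms $s,t,u,v$, the {\em pair rule} $(s,t,u,v)$ is the implication
\begin{equation}\label{eq:rule}
d\leq s(e)\ \ \&\ \ t(d)\leq e\quad\Longrightarrow\quad u(d)\leq v(e).
\end{equation}
It {\em holds} in a tense algebra if it is true for all elements $d,e$. Its {\em pair condition} on an enriched formal context says that \eqref{eq:rule} is true whenever $d$ is an object concept and $e$ is a feature concept.
\end{definition}

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item The rule $(s,t,u,v)$ holds in a tense algebra iff the algebra validates
\begin{equation}\label{eq:twovar}
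u(p\wedge s(q))\leq v(q\vee t(p)).
\end{equation}
\item Its pair condition is expressed by a first-order sentence, computable from the rule.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By monotonicity, $d=p\wedge s(q)$ and $e=q\vee t(p)$ satisfy the premises of \eqref{eq:rule}. Conversely, if $d,e$ satisfy the premises, then $d\wedge s(e)=d$ and $e\vee t(d)=e$.

2. By induction on a unary term $s$, using \eqref{eq:ops}, both components of $s(\mathbf{a})$ are first-order definable from $a$, and both components of $s(\mathbf{x})$ are first-order definable from $x$.
\end{proof}

A pair condition tests its rule only on generators, so it need not imply the rule. The following definition identifies inequalities which do follow from it. A quadruple $[u,\phi,\psi,v]$ is to be read as $u(\phi)\leq v(\psi)$.

\begin{definition}\label{def:derive}
Let $\Gamma$ be a set of pair rules. By recursion on the total length of $\phi$ and $\psi$, we say that $\Gamma$ {\em derives} $[u,\phi,\psi,v]$ if it contains a rule $(s,t,u,v)$ satisfying both of the following.
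\begin{itemize}
\item[(L)] If $\phi=f(\phi_1,\dots,\phi_n)$ for a connective $f$ (possibly $n=0$), then $s=f(s_1,\dots,s_n)$, where $\Gamma$ derives each $[\id,\phi_k,\psi,s_k]$. If $\phi$ is a variable, then $s=\id$ when $\psi=\phi$, and $s=\top$ otherwise.
\item[(R)] If $\psi=g(\psi_1,\dots,\psi_m)$ for a connective $g$, then $t=g(t_1,\dots,t_m)$, where $\Gamma$ derives each $[t_k,\phi,\psi_k,\id]$. If $\psi$ is a variable, then $t=\bot$.
\end{itemize}
We say that $\Gamma$ derives the axiom $\phi\leq\psi$ if it derives $[\id,\phi,\psi,\id]$.
\end{definition}
Each derivation uses finitely many rules.

\begin{lemma}\label{lem:sound}
Let $J$ be a join-dense and $M$ a meet-dense subset of a tense algebra $\mathbb{A}$. If the rules in $\Gamma$ are true for all $d\in J$ and $e\in M$, then $\mathbb{A}$ validates every axiom derived by $\Gamma$.
\end{lemma}
\begin{proof}
Fix a valuation $\gamma$. We show by induction that if $\Gamma$ derives $[u,\phi,\psi,v]$, then $u(d)\leq v(e)$ for all $d\in J$ and $e\in M$ with $d\leq\gamma(\phi)$ and $\gamma(\psi)\leq e$. By density, the case $u=v=\id$ proves the lemma.

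It suffices to verify the premises of the rule $(s,t,u,v)$ used in the derivation. Suppose $\phi=f(\phi_1,\dots,\phi_n)$. By the induction hypothesis, every element of $J$ below $\gamma(\phi_k)$ is below $s_k(e)$. Hence $\gamma(\phi_k)\leq s_k(e)$, and so $d\leq\gamma(\phi)\leq s(e)$. If $\phi$ is a variable, then $d\leq s(e)$ is immediate. Dually, if $\psi=g(\psi_1,\dots,\psi_m)$, then $t_k(d)$ is below every element of $M$ above $\gamma(\psi_k)$. Hence $t_k(d)\leq\gamma(\psi_k)$ and $t(d)\leq e$. If $\psi$ is a variable, then $t(d)=\bot$.
\end{proof}

\section{Elementary and modally definable classes}
\label{sec:main}

Throughout this section, $\Sigma$ is a fixed set of axioms. Our strategy is to build a complete algebra $\mathbb{E}\in\Alg(\Sigma)$ and pass to a countable elementary subalgebra $\mathbb{E}_0$. The context $\Ctx(\mathbb{E}_0)$ has concepts which do not come from $\mathbb{E}_0$. If $\Fr(\Sigma)$ is elementary, these concepts must also satisfy $\Sigma$, and we use them to extract pair rules.

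\subsection{Lax and colax maps}
A monotone map $\alpha$ between tense algebras is {\em lax} if
\[\alpha(f(z_1,\dots,z_n))\leq f(\alpha(z_1),\dots,\alpha(z_n))\]
for every connective $f$, constants included. It is {\em colax} if the reverse inequalities hold. In particular, lax maps preserve $\bot$ and colax maps preserve $\top$.

\begin{lemma}\label{lem:sandwich}
Let $\mathbb{A},\mathbb{C}\in\Alg(\Sigma)$ be complete. Let $\alpha,\beta:\mathbb{A}\to\mathbb{C}$ be lax and colax respectively, with $\alpha\leq\beta$. Then
\[\{(z,b)\mid\alpha(z)\leq b\leq\beta(z)\}\]
is a subalgebra of $\mathbb{A}\times\mathbb{C}$, and is complete as a lattice.
\end{lemma}
\begin{proof}
Closure under the operations follows from laxity, colaxity and monotonicity. Given a family of members $(z_k,b_k)$, put $z=\bigvee_k z_k$ and $b=\alpha(z)\vee\bigvee_k b_k$. Since $b_k\leq\beta(z_k)\leq\beta(z)$ and $\alpha(z)\leq\beta(z)$, the pair $(z,b)$ is a member. Any member $(z',b')$ above the family has $z'\geq z$ and $b'\geq\alpha(z')\geq\alpha(z)$, so it is above $(z,b)$.
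\end{proof}

\begin{lemma}\label{lem:maps}
Let $\mathbb{A},\mathbb{D}\in\Alg(\Sigma)$, let $a,x\in\mathbb{A}$, and let $d,e\in\mathbb{D}$. Put $\mathbb{B}=\Id(\Fi(\mathbb{D}))$. There are maps $\alpha,\beta:\Id(\mathbb{A})\to\mathbb{B}$ such that:
\begin{enumerate}
\item $\alpha$ is lax and preserves arbitrary joins, and $\beta$ is colax;
\item $\alpha(x)\leq e$ and $d\leq\beta(a)$;
\item for all $z\in\mathbb{A}$ and $c\in\mathbb{D}$,
\begin{align*}
c\leq\alpha(z)&\iff c\leq s(e)\text{ for every $s$ with }z\leq s(x),\\
\beta(z)\leq c&\iff t(d)\leq c\text{ for every $t$ with }t(a)\leq z.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in\mathbb{A}$, put $\alpha_0(z)={\uparrow}\{s(e)\mid z\leq s(x)\}$. This is a filter of $\mathbb{D}$, because the terms $s$ involved include $\top$ and are closed under $\wedge$. The map $\alpha_0:\mathbb{A}\to\Fi(\mathbb{D})$ is monotone. If $z_k\leq s_k(x)$ for each $k$, then $f(z_1,\dots,z_n)\leq f(s_1,\dots,s_n)(x)$. So the filter $f(\alpha_0(z_1),\dots,\alpha_0(z_n))$ is included in $\alpha_0(f(z_1,\dots,z_n))$, which says that $\alpha_0$ is lax.

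For $J\in\Id(\mathbb{A})$, define the following down-sets of $\Fi(\mathbb{D})$:
\[\alpha(J)={\downarrow}\{\alpha_0(z)\mid z\in J\},\qquad \beta(J)={\downarrow}\{t(d)\mid t(a)\in J\}.\]
Both generating sets are nonempty and directed, so both down-sets are ideals. Laxity passes from $\alpha_0$ to $\alpha$ by the definition of the operations on ideals. Each element of a join of ideals is below a finite join of their elements, and $\alpha_0$ preserves finite joins. Hence $\alpha$ preserves all joins. If $t_k(a)\in J_k$ for each $k$, then $f(t_1,\dots,t_n)(a)\in f(J_1,\dots,J_n)$, so $\beta$ is colax. Item 2 follows by taking $s=t=\id$, and item 3 restates the definitions for principal ideals.
\end{proof}

\subsection{A modal form of Whitman's condition}
We associate two sets of unary terms with formulas $\phi,\psi$, following Definition \ref{def:derive}. If $\phi=f(\phi_1,\dots,\phi_n)$, respectively $\psi=g(\psi_1,\dots,\psi_m)$, put
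\begin{align*}
\mathcal{S}(\phi,\psi)&=\{f(s_1,\dots,s_n)\mid \phi_k\leq_\Sigma s_k(\psi)\text{ for each }k\},\\
\mathcal{T}(\phi,\psi)&=\{g(t_1,\dots,t_m)\mid t_k(\phi)\leq_\Sigma\psi_k\text{ for each }k\}.
\end{align*}
If $\phi$ is a variable, $\mathcal{S}(\phi,\psi)$ is $\{\id\}$ when $\psi=\phi$, and $\{\top\}$ otherwise. If $\psi$ is a variable, $\mathcal{T}(\phi,\psi)=\{\bot\}$.

\begin{proposition}\label{prop:whitman}
Suppose that $\Fr(\Sigma)$ is closed under elementary substructures. If $u(\phi)\leq_\Sigma v(\psi)$, then the rule $(s,t,u,v)$ holds in $\Alg(\Sigma)$ for some $s\in\mathcal{S}(\phi,\psi)$ and $t\in\mathcal{T}(\phi,\psi)$.
\end{proposition}

\begin{proof}
If $\phi$ and $\psi$ are the same variable, then $d\leq e$ gives $u(d)\leq u(e)\leq v(e)$, as required. We exclude this case from now on.

Write $\mathcal{S}$ and $\mathcal{T}$ for the two sets. They are nonempty. Taking meets of the $s_k$ and joins of the $t_k$ shows that $\mathcal{S}$ is directed downwards and $\mathcal{T}$ upwards. By compactness, it is therefore enough to take $\mathbb{D}\in\Alg(\Sigma)$ and $d,e\in\mathbb{D}$ with
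\begin{equation}\label{eq:type}
d\leq s(e)\quad(s\in\mathcal{S}),\qquad t(d)\leq e\quad(t\in\mathcal{T}),
\end{equation}
and to prove that $u(d)\leq v(e)$.

\medskip\noindent{\em Step 1: the algebra $\mathbb{E}$.}
Let $\mathbb{A}$ be the free algebra of $\Alg(\Sigma)$ over the variables. We identify formulas with their values in $\mathbb{A}$, whose order is $\leq_\Sigma$. Apply Lemma \ref{lem:maps} with $a=\phi$ and $x=\psi$, and put
\[\mathbb{M}=\{(U,W)\in\Id(\mathbb{A})^2\mid\alpha(U)\leq\beta(W)\}.\]
By item 1 of that lemma, $\mathbb{M}$ is a subalgebra closed under arbitrary joins. So it is a complete member of $\Alg(\Sigma)$. It contains $(\bot,z)$ and $(z,\top)$ for every $z\in\mathbb{A}$. For $m=(U,W)$ we write $\alpha(m)=\alpha(U)$ and $\beta(m)=\beta(W)$.

Identify two sequences in $\mathbb{B}^{\mathbb{N}}$ if they agree at all but finitely many places, and let $\mathbb{C}$ be the ideal completion of the quotient. Let $h:\mathbb{B}^{\mathbb{N}}\to\mathbb{C}$ be the resulting homomorphism. It is injective on constant sequences, so we regard $\mathbb{D}\subseteq\mathbb{B}\subseteq\mathbb{C}$ as subalgebras. Define $\alpha^\ast,\beta^\ast:\mathbb{M}^{\mathbb{N}}\to\mathbb{C}$ by
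\[\alpha^\ast((y_i)_i)=h((\alpha(y_i))_i),\qquad\beta^\ast((y_i)_i)=h((\beta(y_i))_i).\]
These maps are lax and colax respectively, $\alpha^\ast\leq\beta^\ast$, and neither is affected by changing finitely many coordinates. By Lemma \ref{lem:sandwich},
\[\mathbb{E}=\{((y_i)_i,y_\infty)\in\mathbb{M}^{\mathbb{N}}\times\mathbb{C}\mid\alpha^\ast((y_i)_i)\leq y_\infty\leq\beta^\ast((y_i)_i)\}\]
is a complete member of $\Alg(\Sigma)$. Hence $\Ctx(\mathbb{E})\in\Fr(\Sigma)$. Below, $i$ and $j$ range over $\mathbb{N}$.

By Lemma \ref{lem:maps}.2, $\mathbb{E}$ contains the elements $\hat d$ and $\hat e$ given by
\[\hat d_i=(\bot,\phi),\quad\hat d_\infty=d,\qquad\qquad\hat e_i=(\psi,\top),\quad\hat e_\infty=e.\]
For $m\in\mathbb{M}$, let $l_i(m)$ have value $m$ at $i$ and $\bot$ at all other coordinates, including $\infty$. Define $r_i(m)$ likewise, with $\top$ in place of $\bot$. These elements belong to $\mathbb{E}$, and for $y\in\mathbb{E}$,
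\begin{equation}\label{eq:lr}
l_i(m)\leq y\iff m\leq y_i,\qquad y\leq r_i(m)\iff y_i\leq m.
\end{equation}
It follows that $l_i$ is lax and $r_i$ is colax.

\medskip\noindent{\em Step 2: a countable subalgebra.}
Let $m_-(\chi)$ and $m_+(\chi)$ be the values in $\mathbb{M}$ of a formula $\chi$ under the valuations $p\mapsto(\bot,p)$ and $p\mapsto(p,\top)$ respectively. The second component of $m_-(\chi)$ and the first component of $m_+(\chi)$ are both $\chi$. Thus
\begin{equation}\label{eq:pm}
\begin{gathered}
(\bot,\chi)\leq m_-(\chi)\leq m_+(\chi)\leq(\chi,\top),\\
\alpha(m_+(\chi))=\alpha(\chi),\qquad\beta(m_-(\chi))=\beta(\chi).
\end{gathered}
\end{equation}
Choose a countable elementary subalgebra $\mathbb{E}_0$ of $\mathbb{E}$ containing $\hat d$, $\hat e$, and all $l_i(m_\pm(\chi))$ and $r_i(m_\pm(\chi))$. By Lemma \ref{lem:ctx} and our hypothesis,
\[\mathbb{H}=\Ctx(\mathbb{E}_0)^+\in\Alg(\Sigma),\]
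and $\mathbb{E}_0$ is a join-dense and meet-dense subalgebra of $\mathbb{H}$.

There are only countably many sets of the forms
\begin{equation}\label{eq:sets}
\{i\mid\alpha(\chi)\nleq\alpha(y_i)\}\qquad\text{and}\qquad\{i\mid\beta(y_i)\nleq\beta(\chi)\},
\end{equation}
where $\chi$ is a formula and $y\in\mathbb{E}_0$. Choose $G\subseteq\mathbb{N}$ such that every infinite one among them meets both $G$ and its complement. To do so, enumerate the infinite ones, pick two previously unused numbers from each, and put the first of each pair in $G$. Let $m_i=m_+$ for $i\in G$, and $m_i=m_-$ otherwise.

\medskip\noindent{\em Step 3: a valuation in $\mathbb{H}$.}
For each variable $p$, put
\[\gamma(p)=\bigwedge_i r_i(m_i(p))\ \text{ if }\phi=p,\qquad\gamma(p)=\bigvee_i l_i(m_i(p))\ \text{ otherwise},\]
with meets and joins taken in $\mathbb{H}$. For all $\chi$ and $i$,
\begin{equation}\label{eq:between}
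l_i(m_i(\chi))\leq\gamma(\chi)\leq r_i(m_i(\chi)).
\end{equation}
For variables, this holds because $l_j(m_j(p))\leq r_i(m_i(p))$ for all $i,j$. It extends to all formulas because $l_i$ is lax and $r_i$ is colax.

\medskip\noindent{\em Claim.} Let $c\in\mathbb{E}_0$ and let $\chi$ be a formula.
\begin{itemize}
\item[(a)] If $c_i\leq(\bot,\chi)$ for all $i$, and $c_\infty\leq\alpha(\chi)$, then $c\leq\gamma(\chi)$.
\item[(b)] If $(\chi,\top)\leq c_i$ for all $i$, and $\beta(\chi)\leq c_\infty$, then $\gamma(\chi)\leq c$.
\end{itemize}
For (a), take any $y\in\mathbb{E}_0$ above $\gamma(\chi)$. By \eqref{eq:between} and \eqref{eq:lr}, $m_i(\chi)\leq y_i$ for all $i$. By \eqref{eq:pm}, this gives $c_i\leq y_i$ for all $i$, and $\alpha(\chi)\leq\alpha(y_i)$ for $i\in G$. The first set in \eqref{eq:sets} therefore misses $G$, so it is finite. Consequently
\[c_\infty\leq\alpha(\chi)\leq\alpha^\ast((y_i)_i)\leq y_\infty.\]
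Thus $c\leq y$, and (a) follows by meet-density.

For (b), take any $y\in\mathbb{E}_0$ below $\gamma(\chi)$. Then $y_i\leq m_i(\chi)\leq c_i$ for all $i$. The second set in \eqref{eq:sets} is included in $G$, so it is finite. Hence $y_\infty\leq\beta^\ast((y_i)_i)\leq\beta(\chi)\leq c_\infty$, and (b) follows by join-density.

\medskip\noindent{\em Step 4: $\hat d\leq\gamma(\phi)$ and $\gamma(\psi)\leq\hat e$.}
We use \eqref{eq:type} and Lemma \ref{lem:maps}.3 without further mention. For the first inequality, there are four cases.
\begin{itemize}
\item $\phi$ is $\top$ or a variable. The case of $\top$ is trivial. For a variable, \eqref{eq:lr} and \eqref{eq:pm} give $\hat d\leq r_i(m_i(\phi))$ for all $i$.
\item $\phi=\phi_1\wedge\phi_2$. If $\phi_1\leq_\Sigma s(\psi)$, then $s\wedge\top\in\mathcal{S}$, so $d\leq s(e)$. Hence $d\leq\alpha(\phi_1)$, and (a) gives $\hat d\leq\gamma(\phi_1)$. The same applies to $\phi_2$.
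\item $\phi=\Box\phi_1$, and likewise for $\blacksquare$. If $\phi_1\leq_\Sigma s(\psi)$, then $d\leq\Box s(e)$. Hence $\blacklozenge d\leq\alpha(\phi_1)$. Also $(\blacklozenge\hat d)_i=(\bot,\blacklozenge\phi)\leq(\bot,\phi_1)$. So (a) gives $\blacklozenge\hat d\leq\gamma(\phi_1)$, that is, $\hat d\leq\gamma(\phi)$.
\item $\phi$ is $\bot$, $\phi_1\vee\phi_2$, $\Diamond\phi_1$ or $\blacklozenge\phi_1$. If $\phi\leq_\Sigma s(\psi)$, then $\mathcal{S}$ contains $\bot$, $s\vee s$, $\Diamond\blacksquare s$ or $\blacklozenge\Box s$ respectively, so $d\leq s(e)$. Hence $d\leq\alpha(\phi)$, and (a) applies with $\chi=\phi$.
\end{itemize}
The second inequality is trivial if $\psi=\bot$. If $\psi$ is a variable, it differs from $\phi$, so $\gamma(\psi)$ is the join of the elements $l_i(m_i(\psi))$, all of which are below $\hat e$. The other cases are dual to those above, with (b) in place of (a):
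\begin{itemize}
\item If $\psi=\psi_1\vee\psi_2$, then $\beta(\psi_k)\leq e$, so $\gamma(\psi_k)\leq\hat e$ for $k=1,2$.
\item If $\psi=\Diamond\psi_1$, then $\beta(\psi_1)\leq\blacksquare e$, so $\gamma(\psi_1)\leq\blacksquare\hat e$. Likewise for $\blacklozenge$.
\item If $\psi$ is $\top$, $\psi_1\wedge\psi_2$, $\Box\psi_1$ or $\blacksquare\psi_1$, and $t(\phi)\leq_\Sigma\psi$, then $\mathcal{T}$ contains $\top$, $t\wedge t$, $\Box\blacklozenge t$ or $\blacksquare\Diamond t$ respectively. So $\beta(\psi)\leq e$, and (b) applies with $\chi=\psi$.
\end{itemize}

Since $\mathbb{H}\in\Alg(\Sigma)$ and $u(\phi)\leq_\Sigma v(\psi)$, we now have
\[u(\hat d)\leq u(\gamma(\phi))\leq v(\gamma(\psi))\leq v(\hat e).\]
The outer terms lie in $\mathbb{E}_0$. Their coordinates at $\infty$ give $u(d)\leq v(e)$.
\end{proof}

\subsection{The two-variable theorem}

\begin{theorem}\label{thm:main}
The following are equivalent for every set $\Sigma$ of $\mathcal{L}^\ast$-axioms:
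\begin{enumerate}
\item $\Fr(\Sigma)$ is elementary;
\item $\Fr(\Sigma)$ is closed under elementary substructures;
\item some set $\Gamma$ of pair rules holds in $\Alg(\Sigma)$ and derives every axiom in $\Sigma$;
\item $\Fr(\Sigma)$ is defined by a set of pair conditions.
\end{enumerate}
For $\Gamma$ as in item 3, $\Fr(\Sigma)$ is defined by the pair conditions of $\Gamma$, and $\Alg(\Sigma)$ is axiomatized, relative to tense algebras, by the two-variable axioms \eqref{eq:twovar} associated with $\Gamma$. If $\Sigma$ is finite, $\Gamma$ can be chosen finite.
\end{theorem}
\begin{proof}
Item 1 clearly implies item 2. Assume item 2, and let $\Gamma$ consist of all pair rules which hold in $\Alg(\Sigma)$. By Proposition \ref{prop:whitman} and induction on the total length of $\phi$ and $\psi$, the set $\Gamma$ derives $[u,\phi,\psi,v]$ whenever $u(\phi)\leq_\Sigma v(\psi)$. Note that the lengths of $u$ and $v$ play no role in this induction. This proves item 3. If $\Sigma$ is finite, we keep only the finitely many rules used in deriving it.

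Let $\Gamma$ be as in item 3. Its pair conditions hold throughout $\Fr(\Sigma)$. Conversely, they imply $\Sigma$ by Lemma \ref{lem:sound}, applied to the object concepts and the feature concepts. This proves item 4, which implies item 1 by Lemma \ref{lem:pair}.2. Finally, Lemma \ref{lem:sound} with $J=M=\mathbb{A}$ shows that every tense algebra $\mathbb{A}$ in which $\Gamma$ holds belongs to $\Alg(\Sigma)$. The axiomatization now follows from Lemma \ref{lem:pair}.1.
\end{proof}

\section{Conceptual approximation spaces}
\label{sec:S5}

In this section, we apply Theorem \ref{thm:main} to S5 spaces, where there are only finitely many pair rules to consider.

\subsection{The four classes}
By \cite[Proposition 4.3]{RC}, the S5 spaces form an elementary class, defined by the axioms
\begin{equation}\label{eq:S5}
\Box p\leq p\leq\Diamond p,\qquad\Box p\leq\Box\Box p,\qquad\Diamond\Diamond p\leq\Diamond p,\qquad\Diamond\Box p\leq p\leq\Box\Diamond p.
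\end{equation}
Let $\mathsf{V}_3$ be the variety defined by \eqref{eq:S5}. In it $\Diamond$ is left adjoint to $\Box$, so $\blacklozenge=\Diamond$ and $\blacksquare=\Box$. Moreover $\Box\Box=\Diamond\Box=\Box$ and $\Diamond\Diamond=\Box\Diamond=\Diamond$. Its members are the conceptual tqBa5s of \cite[Definition 6.5]{RC}. Such an algebra is a {\em conceptual IA3} if $\Box d\leq\Box e$ and $\Diamond d\leq\Diamond e$ together imply $d\leq e$. In $\mathsf{V}_3$ this is the pair rule
\begin{equation}\label{eq:IA3}
d\leq\Diamond e\ \ \&\ \ \Box d\leq e\quad\Longrightarrow\quad d\leq e.
\end{equation}

The table defines varieties $\mathsf{V}_0\subseteq\mathsf{V}_1\subseteq\mathsf{V}_2\subseteq\mathsf{V}_3$. It also gives first-order definitions, among S5 spaces, of the classes $\mathsf{C}_k=\{\mathbb{F}\mid\mathbb{F}^+\in\mathsf{V}_k\}$. We write $R$ for $R_\Box$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
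\begin{tabular}{|c|c|c|}
\hline
$k$ & axiom added to \eqref{eq:S5} & first-order condition\\
\hline
3 & none & none\\
2 & $p\wedge\Diamond q\leq q\vee\Box p$ & $R^{(1)}[x^\downarrow]\subseteq a^\uparrow\ \&\ R^{(0)}[a^\uparrow]\subseteq x^\downarrow\ \Rightarrow\ aIx$\\
1 & $p\leq\Box p$ & $R=I$\\
0 & $\top\leq\bot$ & $I=A\times X$\\
\hline
\end{tabular}
\end{center}
By Lemma \ref{lem:pair}, $\mathsf{V}_2$ is the class of conceptual IA3s. The condition in its row is the pair condition of \eqref{eq:IA3}. It implies the rule itself: if $d,e$ satisfy the premises, so do any $\mathbf{a}\leq d$ and $\mathbf{x}\geq e$. The row $k=1$ is \cite[Proposition 4.3(8)]{RC}, and in $\mathsf{V}_1$ both operators are the identity.

\begin{example}\label{ex:algebras}
Any finite lattice with a chosen bounded sublattice $K$ belongs to $\mathsf{V}_3$, if $\Box z$ is the largest element of $K$ below $z$ and $\Diamond z$ the least element of $K$ above $z$. If at most one element lies outside $K$, the algebra belongs to $\mathsf{V}_2$, since \eqref{eq:IA3} is immediate when $d\in K$, $e\in K$ or $d=e$. We shall use two such algebras:
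\begin{itemize}
\item $\mathbb{T}$ is the three-element chain, with $K=\{\bot,\top\}$;
\item $\mathbb{U}$ is the Boolean lattice $\{\bot,k,b,\top\}$, with $K=\{\bot,k,\top\}$.
\end{itemize}
Neither belongs to $\mathsf{V}_1$. On the other hand, the complex algebra of an approximation space with distinct indiscernible points $w,w'$ refutes \eqref{eq:IA3} at $d=\{w\}$ and $e=\{w'\}$. The two-element algebra separates $\mathsf{V}_1$ from $\mathsf{V}_0$. All these algebras are complete, so the four classes $\mathsf{C}_k$ are distinct.
\end{example}

\begin{lemma}\label{lem:cases}
For every pair rule, the members of $\mathsf{V}_3$ in which it holds form one of $\mathsf{V}_0,\dots,\mathsf{V}_3$.
\end{lemma}
\begin{proof}
In $\mathsf{V}_3$, every unary term equals a member of the chain
\begin{equation}\label{eq:chain}
\bot\leq\Box p\leq p\leq\Diamond p\leq\top,
\end{equation}
since this chain is closed under all operations. Call its three middle terms {\em proper}. They fix $\bot$ and $\top$. Consider a rule $(s,t,u,v)$ with terms from \eqref{eq:chain} which defines neither $\mathsf{V}_0$ nor $\mathsf{V}_3$. It holds in some nontrivial algebra, hence in its subalgebra $\mathbf{2}=\{\bot,\top\}$. It also fails at a pair $(d_0,e_0)$ in some member of $\mathsf{V}_3$.

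The failure shows that $u\neq\bot$ and $v\neq\top$. Suppose $u=\top$. The pair $(\bot,t(\bot))$ satisfies the premises in $\mathbf{2}$, so $v(t(\bot))=\top$ there. Thus $v$ is proper and $t=\top$. But then $e_0=\top$ and $v(e_0)=\top$, a contradiction. Dually $v\neq\bot$. Hence $u$ and $v$ are proper. It follows that $d_0\neq\bot$ and $e_0\neq\top$, so $s\neq\bot$ and $t\neq\top$. Finally, the pair $(\top,\bot)$ refutes the conclusion in $\mathbf{2}$, so we cannot have both $s=\top$ and $t=\bot$. Thus at least one of $s,t$ is proper, and the rule holds in $\mathsf{V}_1$.

In $\mathsf{V}_3$, an inequality with a proper term of $d$ on the left and a proper term of $e$ on the right is equivalent to one of
\[\text{(A) }d\leq\Box e,\quad\text{(B) }d\leq e,\quad\text{(C) }d\leq\Diamond e,\quad\text{(D) }\Box d\leq e,\quad\text{(E) }\Box d\leq\Diamond e.\]
Here (A) implies (B), (B) implies both (C) and (D), and each of these implies (E). The premises of our rule amount to (A), (B), (C), (D), or (C)\&(D). Since they do not imply the conclusion throughout $\mathsf{V}_3$, they do not amount to (A), and only the following cases remain.
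\begin{itemize}
\item The conclusion is (A). Taking $d=e$ gives $e\leq\Box e$, so the rule defines $\mathsf{V}_1$.
\item The premises amount to (C), and the conclusion is (B) or (D). Taking $d=\Diamond e$ gives $\Diamond e\leq e$, so the rule defines $\mathsf{V}_1$.
\item The premises amount to (D), and the conclusion is (B) or (C). Taking $e=\Box d$ gives $d\leq\Box d$, so the rule defines $\mathsf{V}_1$.
\item The premises amount to (C)\&(D), and the conclusion is (B). The rule defines $\mathsf{V}_2$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:four}
Let $\Sigma$ be a set of $\mathcal{L}^\ast$-axioms containing \eqref{eq:S5}. Then $\Fr(\Sigma)$ is elementary iff $\Alg(\Sigma)$ is one of $\mathsf{V}_0,\dots,\mathsf{V}_3$. Hence the elementary and modally definable classes of S5 spaces are exactly
\[\mathsf{C}_0\subsetneq\mathsf{C}_1\subsetneq\mathsf{C}_2\subsetneq\mathsf{C}_3.\]
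\end{theorem}
\begin{proof}
If $\Fr(\Sigma)$ is elementary, then $\Alg(\Sigma)$ is defined by pair rules, by Theorem \ref{thm:main}. By Lemma \ref{lem:cases}, it is an intersection of members of the finite chain $\mathsf{V}_0\subseteq\dots\subseteq\mathsf{V}_3$, and so belongs to that chain. The table and Example \ref{ex:algebras} give the rest.
\end{proof}
The four classes are defined without adjoints, so the same list is obtained for the language $\mathcal{L}$.

\subsection{Conditions that cannot be lifted}

\begin{corollary}\label{cor:rigid}
Let $\mathsf{C}$ be an elementary and modally definable class of enriched formal contexts. If $\mathsf{C}$ contains the lifting of an approximation space with a block of at least two elements, then it contains every S5 space.
\end{corollary}
\begin{proof}
The class $\mathsf{C}\cap\mathsf{C}_3$ is elementary and modally definable. By Example \ref{ex:algebras} it is not included in $\mathsf{C}_2$, so it equals $\mathsf{C}_3$.
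\end{proof}

\begin{corollary}\label{cor:alt}
For $n\geq2$, neither the class of approximation spaces with blocks of size at most $n$, nor the class of Kripke frames in which every point has at most $n$ successors, is liftable.
\end{corollary}
\begin{proof}
Both classes contain the space consisting of one block of size $2$, and omit the space consisting of one block of size $n+1$. The lifting of the latter is an S5 space, so Corollary \ref{cor:rigid} applies.
\end{proof}

The bound on $n$ is exact: having at most one successor is lifted by $\Diamond p\leq\Box p$ \cite[Proposition 4.3(12)]{RC}. Nor is the obstruction a lack of expressive power. On Kripke frames, having at most $n$ successors is defined by the classical Sahlqvist axiom
\[\Diamond p_0\wedge\dots\wedge\Diamond p_n\ \leq\ \bigvee_{i<j}\Diamond(p_i\wedge p_j),\]
which belongs to $\mathcal{L}$. So each class in Corollary \ref{cor:alt} is the restriction of a modally definable class of contexts. It is also the restriction of an elementary class, since $R$ is first-order definable in $\mathbb{F}_{\mathbb{X}}$. No single class of contexts serves both purposes.

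\subsection{Conceptual rough algebras}
In \cite[Definition 6.5]{RC}, a {\em conceptual IA2} is a member of $\mathsf{V}_3$ validating
\begin{equation}\label{eq:IA2}
\Box(p\vee q)\leq\Box p\vee\Box q,\qquad\Diamond p\wedge\Diamond q\leq\Diamond(p\wedge q),
\end{equation}
and a {\em conceptual prerough algebra} is one which is both an IA2 and an IA3. We also consider Dunn's axioms \cite{Dunn}, which are valid on all Kripke frames:
\begin{equation}\label{eq:dunn}
\Box p\wedge\Diamond q\leq\Diamond(p\wedge q),\qquad\Box(p\vee q)\leq\Diamond p\vee\Box q.
\end{equation}

\begin{corollary}\label{cor:nonelementary}
If a set of axioms is valid in $\mathbb{T}$ but not in every conceptual IA3, then the class of S5 spaces validating it is not elementary. This applies to the distributive law, to the modular law, to any nonempty subset of \eqref{eq:IA2} and \eqref{eq:dunn}, and to the axioms of conceptual prerough algebras.
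\end{corollary}
\begin{proof}
Among the four varieties, only $\mathsf{V}_2$ and $\mathsf{V}_3$ contain $\mathbb{T}$. This proves the first claim. The algebra $\mathbb{T}$ is a chain and an IA3, so it validates the lattice laws, \eqref{eq:IA2} and the prerough axioms. It validates \eqref{eq:dunn} because $\Box p=\bot$ unless $p=\top$, and $\Diamond p=\top$ unless $p=\bot$. The two lattice laws fail in the pentagon with identity operators. Each of the four axioms in \eqref{eq:IA2} and \eqref{eq:dunn} fails in $\mathbb{U}$ at $p=k$, $q=b$.
\end{proof}

\begin{proposition}
The class $\mathsf{C}_2$ is not definable by axioms in one variable. Hence the number of variables in Theorem \ref{thm:main} is optimal.
\end{proposition}
\begin{proof}
By \eqref{eq:chain}, a one-generated member of $\mathsf{V}_3$ is finite and has at most one element not fixed by $\Box$ and $\Diamond$. By Example \ref{ex:algebras} and Lemma \ref{lem:ctx}, it is the complex algebra of a member of $\mathsf{C}_2$. So every one-variable axiom valid on $\mathsf{C}_2$ is valid on $\mathsf{C}_3$.
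\end{proof}

\section{Examples beyond S5 spaces}
\label{sec:examples}

We now show that the results of Section \ref{sec:S5} fail in two neighbouring settings of \cite{RC}.

\subsection{Conceptual co-approximation spaces}
By \cite[Proposition 4.3]{RC}, the symmetric, sub-delta and dense conceptual co-approximation spaces form the elementary class defined by
\begin{equation}\label{eq:co}
\Diamond p\leq p\leq\Box p,\qquad\Box\Box p\leq\Box p,\qquad\Diamond p\leq\Diamond\Diamond p,\qquad\Diamond\Box p\leq p\leq\Box\Diamond p.
\end{equation}
These are the mirror images of S5 spaces: $\Diamond$ is an interior operator, left adjoint to the closure operator $\Box$. The lifting of $(S,R)$ belongs to this class iff $R$ is {\em sub-delta}, that is, included in the identity relation.

\begin{proposition}\label{prop:co}
There is an infinite strictly increasing chain of elementary and modally definable classes of contexts validating \eqref{eq:co}, each of which contains the liftings of all sub-delta Kripke frames.
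\end{proposition}
\begin{proof}
Define unary terms by $t_0=\bot$ and
\[t_{j+1}(p)=\bigl(p\wedge(\Diamond\top\vee t_j(p))\bigr)\vee\bigl(p\wedge(\Box\bot\vee t_j(p))\bigr).\]
By induction, $t_j(p)\leq t_{j+1}(p)\leq p$. For $j\geq1$, let $\mathsf{D}_j$ be defined by \eqref{eq:co} and $p\leq t_j(p)$. By monotonicity, the last axiom is valid as soon as it holds for object concepts. So the classes $\mathsf{D}_j$ are elementary, and they increase with $j$. On a sub-delta Kripke frame, $\Diamond\top$ and $\Box\bot$ are complementary sets, so $t_1(p)=p$.

To see that the chain is strict, fix $n\geq2$ and two symbols $\circ,\bullet$. Write $[k]=\{1,\dots,k\}$. Let $L_n$ consist of the sets $Y\cup[k]$, with $Y\subseteq\{\circ,\bullet\}$ and $0\leq k\leq n$, subject to the following restrictions when $k<n$:
\[\circ\in Y\ \Rightarrow\ k\text{ is odd},\qquad\bullet\in Y\ \Rightarrow\ k\text{ is even}.\]
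This family is closed under intersections and has a largest member, so it is a lattice. A join is obtained from the union by increasing $k$ to the least permitted value.

Put $\Diamond Z=Z\cap\{\circ,1\}$. Its values form the chain $\varnothing,\{1\},\{\circ,1\}$ in $L_n$. A join contains $\circ$ only if one of its arguments does. The same holds for $1$, because the members omitting $1$ are just $\varnothing$ and $\{\bullet\}$. Thus $\Diamond$ is a join-preserving interior operator. Let $\Box$ be its right adjoint, and put $\blacklozenge=\Diamond$ and $\blacksquare=\Box$. The resulting algebra validates \eqref{eq:co}, and
\[\Diamond\top=\{\circ,1\},\qquad\Box\bot=\{\bullet\},\qquad\Diamond\top\vee\Box\bot=\top.\]
If $Z$ contains $\circ$ or $\bullet$, then $t_1(Z)$ is above $\Diamond\top$ or $\Box\bot$, so $t_2(Z)=Z$. For $j<n$, the sets $\Diamond\top\vee[j]$ and $\Box\bot\vee[j]$ have numerical parts $[j]$ and $[j+1]$, in some order. By induction, $t_j([k])=[\min(j,k)]$. Hence $L_n$ validates $p\leq t_j(p)$ iff $j\geq n$, and $\Ctx(L_n)\in\mathsf{D}_n\setminus\mathsf{D}_{n-1}$.
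\end{proof}

\subsection{Negative modalities}
The proof of Lemma \ref{lem:ideal} needs all connectives to be monotone. Corollary \ref{cor:rigid} in fact fails once the connective ${\rhd}$ of \cite[Section 2.6]{RC} is added. This connective is interpreted by a further relation $R_\rhd\subseteq A\times A$, and turns arbitrary joins into meets.

Consider the expanded contexts whose concept lattice is a Boolean algebra with complement ${\rhd}$. This class is modally definable. It contains all liftings, with $R_\rhd$ taken to be $\neq$, and it contains no expansion of a non-distributive S5 space. It is also elementary, being defined by
\[\mathbf{a}\wedge\mathbf{b}=\bot\iff\mathbf{a}\leq{\rhd}\mathbf{b}\quad(a,b\in A),\qquad{\rhd}{\rhd}\mathbf{x}\leq\mathbf{x}\quad(x\in X).\]
Indeed, by density, the first condition says that ${\rhd}$ is pseudocomplementation, and the second then says that ${\rhd}{\rhd}$ is the identity. The elements of a pseudocomplemented semilattice fixed by double pseudocomplementation form a Boolean algebra \cite{Frink}.

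\section{Applications}
\label{sec:applications}

We return to arbitrary enriched formal contexts and draw two further consequences of Theorem \ref{thm:main}.

\subsection{Lattice-valued frames}
Let $Q_1,Q_2$ be binary relations on a set $S$, and let $L$ be a complete lattice. The lattice $L^S$ is a tense algebra under
\[(\Diamond f)(w)=\bigvee\{f(w')\mid wQ_1w'\},\qquad(\blacklozenge f)(w)=\bigvee\{f(w')\mid wQ_2w'\}.\]
The right adjoints are given by meets along the converse relations.

\begin{proposition}\label{prop:valued}
If $\Fr(\Sigma)$ is elementary and $\mathbf{2}^S$ validates $\Sigma$, then $L^S$ validates $\Sigma$ for every complete lattice $L$.
\end{proposition}
\begin{proof}
Take $\Gamma$ as in Theorem \ref{thm:main}.3. The functions equal to $\bot$ except at one point are join-dense in $L^S$, and those equal to $\top$ except at one point are meet-dense. A pair of such functions, with exceptional values $a$ and $x$, lies in the subalgebra $K^S$, where $K=\{\bot,a\wedge x,a,x,a\vee x,\top\}$. As a finite distributive lattice, $K$ has a bounded lattice embedding into a finite power of $\mathbf{2}$. So $K^S$ embeds in a power of $\mathbf{2}^S$, and belongs to $\Alg(\Sigma)$. Thus the rules of $\Gamma$ are true for every such pair, and Lemma \ref{lem:sound} applies.
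\end{proof}

\subsection{Recognizing axioms with first-order correspondents}
We use the fact that the following problem is $\Sigma^0_1$-complete under many-one reductions, by Post's construction \cite{Post}: given a finite semigroup presentation and nonempty words $w_1,w_2$, decide whether they denote the same element.

\begin{theorem}\label{thm:re}
The set of finite sets $\Sigma$ of $\mathcal{L}^\ast$-axioms for which $\Fr(\Sigma)$ is elementary is $\Sigma^0_1$-complete. There is a procedure which halts exactly on these inputs and returns a first-order sentence defining $\Fr(\Sigma)$.
\end{theorem}
\begin{proof}
Search for a finite set $\Gamma$ of pair rules, derivations of the members of $\Sigma$ by $\Gamma$, and equational proofs in $\Alg(\Sigma)$ of the axioms \eqref{eq:twovar} associated with $\Gamma$. By Theorem \ref{thm:main}, the search succeeds iff $\Fr(\Sigma)$ is elementary. It then returns the conjunction of the pair conditions of $\Gamma$.

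For hardness, take a presentation and words $w_1,w_2$. Add a new letter $\#$, and number all letters by distinct positive integers. Code the letter numbered $k$ by $\Diamond\blacklozenge^k\Diamond$, and write $\overline{w}$ for the concatenated code of a word $w$. Let $\Sigma_0$ contain $\overline{w}p\leq\overline{w'}p$ and its converse for each defining relation $w=w'$, together with $\overline{\#w_2\#}\,p\leq\bot$. Strings of diamonds preserve all joins, so these axioms are valid iff they hold for object concepts. Thus $\Fr(\Sigma_0)$ is elementary. Let $\Sigma$ consist of $\Sigma_0$ and
\begin{equation}\label{eq:hard}
\overline{\#w_1\#}\,\bigl(p\wedge(q\vee r)\bigr)\ \leq\ \overline{\#w_1\#}\,\bigl((p\wedge q)\vee(p\wedge r)\bigr).
\end{equation}

If $w_1=w_2$ in the semigroup, then $\overline{\#w_1\#}\,p\leq_{\Sigma_0}\bot$. So \eqref{eq:hard} is redundant, and $\Fr(\Sigma)$ is elementary.

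Suppose $w_1\neq w_2$ in the semigroup. Adjoin an identity $1$ and form the right Cayley graph, with edges labelled by letters. Add two vertices $\mathit{in}$ and $\mathit{out}$, and two edges labelled $\#$, from $\mathit{in}$ to $1$ and from the value of $w_1$ to $\mathit{out}$. The two sides of each defining relation connect the same pairs of vertices. There is a path labelled $\#w_1\#$ from $\mathit{in}$, and there is no path labelled $\#w_2\#$.

Replace each edge whose label has number $k$ by a path through fresh vertices, consisting of one $Q_1$-edge, then $k$ $Q_2$-edges, then one $Q_1$-edge. Let $S$ be the resulting set of vertices. No original vertex is incident to a $Q_2$-edge, and $k\geq 1$. Hence $Q_1\circ Q_2^k\circ Q_1$ relates exactly the endpoints of the original edges whose label has number $k$. It follows that $\mathbf{2}^S$ validates $\Sigma_0$. Being distributive, it also validates \eqref{eq:hard}.

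Now let $L$ be the five-element lattice with three atoms. In $L^S$, interpret $p,q,r$ as the constant functions with the three atoms as values. At $\mathit{in}$, the left side of \eqref{eq:hard} is an atom and the right side is $\bot$. By Proposition \ref{prop:valued}, $\Fr(\Sigma)$ is not elementary.
\end{proof}

\section{Conclusions and further directions}
\label{sec:conclusions}

\paragraph{The definition of S5 spaces is forced.}
In \cite{RC}, reflexivity, symmetry and transitivity are lifted one at a time. Corollary \ref{cor:rigid} characterizes the outcome without reference to that choice of conditions: the S5 spaces form the least elementary, $\mathcal{L}^\ast$-definable class containing the liftings of Pawlak's spaces. The only smaller such class in which some concept differs from its approximations is that of the IA3 spaces.

\paragraph{Pair rules and Sahlqvist theory.}
Our negative results do not conflict with the suggestion in \cite[Section 8]{RC} that lifting extends to the inductive inequalities of \cite{CP}. The axioms bounding the size of blocks are Sahlqvist in the classical sense only. Over \eqref{eq:S5}, the table in Section \ref{sec:S5} shows that every elementary set of axioms is equivalent to inequalities which are Sahlqvist in the sense of \cite{CP}. We have not settled whether, without \eqref{eq:S5}, every elementary set of axioms is equivalent to a set of inductive $\mathcal{L}^\ast$-inequalities.

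\paragraph{The language without adjoints.}
Theorem \ref{thm:main} and the procedure of Theorem \ref{thm:re} apply in particular to $\mathcal{L}$-axioms. However, the two-variable axioms they produce may contain adjoints, and our hardness proof uses $\blacklozenge$. We leave open whether adjoints can be avoided in either place.

\begin{thebibliography}{99}

\bibitem{Chagrova} L.~A. Chagrova. An undecidable problem in correspondence theory. {\em Journal of Symbolic Logic} 56, 1991.

\bibitem{MRP} W.~Conradie, A.~De Domenico, K.~Manoorkar, A.~Palmigiano, M.~Panettiere, D.~Pinto Prieto and A.~Tzimoulis. Modal reduction principles across relational semantics. arXiv:2202.00899.

\bibitem{RC} W.~Conradie, S.~Frittella, K.~Manoorkar, S.~Nazari, A.~Palmigiano, A.~Tzimoulis and N.~M. Wijnberg. Rough concepts. arXiv:1907.00359.

\bibitem{graphs} W.~Conradie, K.~Manoorkar, A.~Palmigiano and M.~Panettiere. Modal reduction principles: a parametric shift to graphs. arXiv:2403.14026.

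\bibitem{CP} W.~Conradie and A.~Palmigiano. Algorithmic correspondence and canonicity for non-distributive logics. {\em Annals of Pure and Applied Logic} 170, 2019.

\bibitem{GT} W.~Conradie, A.~Palmigiano and A.~Tzimoulis. Goldblatt-Thomason for LE-logics. arXiv:1809.08225.

\bibitem{Day} A.~Day. A simple solution to the word problem for lattices. {\em Canadian Mathematical Bulletin} 13, 1970.

\bibitem{Dunn} J.~M. Dunn. Positive modal logic. {\em Studia Logica} 55, 1995.

\bibitem{Frink} O.~Frink. Pseudo-complements in semi-lattices. {\em Duke Mathematical Journal} 29, 1962.

\bibitem{Goldblatt84} R.~Goldblatt. Orthomodularity is not elementary. {\em Journal of Symbolic Logic} 49, 1984.

\bibitem{Goldblatt19} R.~Goldblatt. Morphisms and duality for polarities and lattices with operators. arXiv:1902.09783.

\bibitem{Harding} J.~Harding. Any lattice can be regularly embedded into the MacNeille completion of a distributive lattice. {\em Houston Journal of Mathematics} 19, 1993.

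\bibitem{HB} J.~Harding and G.~Bezhanishvili. MacNeille completions of Heyting algebras. {\em Houston Journal of Mathematics} 30, 2004.

\bibitem{PP} A.~Palmigiano and M.~Panettiere. Unified inverse correspondence for LE-logics. arXiv:2405.01262.

\bibitem{Post} E.~L. Post. Recursive unsolvability of a problem of Thue. {\em Journal of Symbolic Logic} 12, 1947.

\bibitem{Scroggs} S.~J. Scroggs. Extensions of the Lewis system S5. {\em Journal of Symbolic Logic} 16, 1951.

\bibitem{Whitman} P.~M. Whitman. Free lattices. {\em Annals of Mathematics} 42, 1941.

\end{thebibliography}
\end{document}
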